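# Annealed Importance Sampling by Adding Data: A Conservation Law for the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to anneal from a prior to a posterior is to add the observations one at a time, with Markov chain transitions in between. I ask what the transitions contribute when the average weight is used to estimate the marginal likelihood. Suppose that the data come from the model, and that no transition depends on observations not yet added. The expected Kullback–Leibler divergence of the importance sampler is then exactly the same for all transitions, whether they sample perfectly or do nothing. For regular models with $d$ parameters and $n$ conditionally i.i.d. cases, and for transitions that treat the cases seen so far symmetrically, the number of runs needed is $n^{d/2+o(1)}$, as for simple importance sampling from the prior. When latent variables are sampled and the parameters are integrated out, the exponent becomes half the trace of the fraction of missing information. Allowing a fixed number, $R$, of resampling steps divides the best attainable exponent by $R+1$. For a Gaussian mean, perfect transitions raise the variance of the weights from order $n^{d/2}$ to order $n^d$.

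## 1 Introduction

Bayesian models are often compared by their marginal likelihoods, which must usually be estimated by simulation. Averaging the likelihood over draws from the prior gives an unbiased estimate, but a poor one when the posterior is concentrated. Annealed importance sampling (Neal 1998; see also Jarzynski 1997) instead carries each draw through a sequence of distributions. At each stage, it updates a weight and applies a Markov chain transition that leaves the current distribution invariant.

Neal considers two kinds of sequence. One raises the likelihood to increasing powers. The other, in his Section 8, conditions on more and more of the data. He shows that it yields the sampler S4 of MacEachern, Clyde, and Liu (1999), who inserted Gibbs sampling updates into the sequential imputation method of Kong, Liu, and Wong (1994). Neal cautions that this second sequence has a fixed number of stages, which may limit its efficiency. One would still expect good transitions to be worth a great deal. The later observations each change the posterior only slightly, and a run that keeps up with these changes should, it seems, do much better than one that stays where it started.

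How many runs, then, do the transitions save? I show that to first order in the exponent they save none, provided the data come from a regular parametric model and the transitions do not look ahead. The reason is an exact identity that needs no regularity at all.

The closest earlier results are as follows. Kong, Liu, and Wong observed that the normalized weights form a martingale when the data are treated as random, so that their variance grows. I use the same device of averaging over the data. Chopin (2004, Theorem 4) found that without transitions, the Monte Carlo variance relative to the posterior variance grows as $n^{d/2}$. Beskos, Crisan, Jasra, and Whiteley (2014) note that adding whole observations is unstable as the dimension grows, and insert tempering steps between them. Dai, Heng, Jacob, and Whiteley (2022) review these methods, and give the variance for perfect transitions. Chatterjee and Diaconis (2018) showed that the Kullback–Leibler divergence determines the sample size for importance sampling whenever the log weight is concentrated under the target. I know of no earlier statement that this divergence is unaffected by the transitions, or that the concentration holds with no assumption about mixing.

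Section 2 describes the procedure, and Section 3 proves the identity. In Section 4, I bound the fluctuations of the log weight, uniformly over symmetric transitions. Section 5 finds the number of runs needed for regular models. Section 6 works through a Gaussian example, which also shows that the sharp threshold can fail without symmetry. Section 7 extends the results to methods that resample.

## 2 Annealing by adding data

A model specifies a joint distribution for observations $y_1,\ldots,y_n$ and unobserved states $x_0,\ldots,x_n$, all in standard Borel spaces. I index stages by the number of observations used, which reverses Neal's order. The model determines:

- $p_k$, the distribution of $x_k$ given $y_{1:k}=(y_1,\ldots,y_k)$;
- $L_k(y\mid x_k)$, the density of $y_{k+1}$ given $x_k$ and $y_{1:k}$, assumed to exist with respect to a fixed $\sigma$-finite measure;
- $m_k(y)=\int L_k(y\mid x)\,p_k(dx)$, the predictive density of $y_{k+1}$;
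- $K_{k+1}$, the distribution of $x_{k+1}$ given $x_k$ and $y_{1:k+1}$.

The user supplies Markov transitions $T_1,\ldots,T_n$. Throughout, I assume that $T_k$ leaves $p_k$ invariant, and that it depends on the data only through $y_{1:k}$. It need not be reversible or ergodic. I call it *perfect* if it draws a fresh point from $p_k$.

A run starts by generating $x_0$ from $p_0$ and setting $w=1$. For $k=0,\ldots,n-1$, it then does the following:

1. Multiply $w$ by $L_k(y_{k+1}\mid x_k)$.
2. Generate $x'_{k+1}$ from $x_k$ using $K_{k+1}$.
3. Generate $x_{k+1}$ from $x'_{k+1}$ using $T_{k+1}$.

The marginal likelihood is $Z=\prod_k m_k(y_{k+1})$, and the normalized weight is

$$
W=\frac wZ=\prod_{k=0}^{n-1}r_k,\qquad r_k=\frac{L_k(y_{k+1}\mid x_k)}{m_k(y_{k+1})}. \tag{1}
$$

We estimate $Z$ by averaging $w$ over $N$ independent runs on the same data. The estimate is accurate when $\bar W$, the average of the normalized weights, is close to one.

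Two instances are of most interest. In the *parameter sampler*, every $x_k$ is the parameter $\theta$, and step 2 does nothing. If the $T_k$ also do nothing, this is simple importance sampling from the prior. In the *latent variable sampler*, $\theta$ is integrated out, $x_k=(s_1,\ldots,s_k)$ holds the latent variables of the first $k$ cases, and step 2 appends $s_{k+1}$. This is sequential imputation if the $T_k$ do nothing, and S4 if they are Gibbs sampling updates.

## 3 A conservation law for the weights

Let $P$ be the joint distribution of data drawn from the model and one run on those data. Given the data, $E_P[W\log W\mid y_{1:n}]$ is the Kullback–Leibler divergence of the target from the sampling distribution, on the space of whole runs. Its average can be found exactly in terms of mutual informations under the model.

**Theorem 1.** *For every choice of transitions,*

$$
E_P[W\log W]=I_n,\qquad\text{where}\quad I_n=\sum_{k=0}^{n-1} I(x_k;\,y_{k+1}\mid y_{1:k}). \tag{2}
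$$

*For the parameter sampler, $I_n=I(\theta;y_{1:n})$.*

*Proof.* Since the transitions do not look ahead, we can simulate $P$ by generating each observation just before it is used. Given everything so far, $y_{k+1}$ has density $m_k$. Define $Q$ by the same simulation, except that $y_{k+1}$ is drawn from $L_k(\cdot\mid x_k)$. Under $Q$, the run produces its own data. I claim that

$$
\text{under } Q,\quad (x_k,y_{1:k+1})\ \text{ has the same distribution as under the model.} \tag{3}
$$

The state $x_0$ has its model distribution. If $(x_k,y_{1:k})$ has its model distribution, then so does $(x_k,y_{1:k+1})$, by the definition of $L_k$. So does $(x'_{k+1},y_{1:k+1})$, by the definition of $K_{k+1}$, and so does $(x_{k+1},y_{1:k+1})$, by invariance. This proves (3) by induction.

In particular, $m_k(y_{k+1})>0$ almost surely under $Q$. The two simulations differ only in the densities of the observations, so $dQ/dP=W$. Hence $E_P[W\log W]=\sum_k E_Q[\log r_k]$. By (3), the $k$th term is the $k$th mutual information in (2). The negative part of each $\log r_k$ is integrable, so this holds even if the sum is infinite. The last assertion is the chain rule for mutual information. ∎

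The data have the same distribution under $P$ and $Q$, which recovers the familiar fact that $E_P[W\mid y_{1:n}]=1$. The induction for (3) resembles the one behind Geweke's (2004) test for posterior simulators, and Grosse, Ghahramani, and Adams (2015) make related use of simulated data.

A small example shows how the effects of a transition cancel. Let $\theta=\pm1$ with equal probability, and let $y_1$ and $y_2$ independently equal $\theta$ with probability $3/4$. Only $T_1$ affects the weight. Under $Q$, given both observations, $x_1$ has distribution $p_2$. The distribution of $x_0$ is $p_1$ if $T_1$ is perfect, and $p_2$ if it does nothing. Since $r_0$ is larger at $x_0=y_1$, the perfect transition lowers the divergence when $y_2$ agrees with $y_1$, and raises it when they disagree. A user who could consult $y_2$ before choosing $T_1$ would get a value strictly below $I_2$, so the ban on looking ahead is needed.

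## 4 Accuracy of the average weight

To pass from (2) to a number of runs, we need the distribution of $\log W$ under $Q$. The following is a version of the truncation argument of Chatterjee and Diaconis (2018).

**Lemma 1.** *For every $t>0$, both conditionally on the data and unconditionally,*

$$
Q(W\le t)-\sqrt{t/N}\ \le\ E\min(\bar W,1)\ \le\ Q(W\le t)+N/t. \tag{4}
$$

*Proof.* Condition on the data, and let $\bar W'$ be the average after weights above $t$ are replaced by zero. Its mean is $Q(W\le t)\le1$, and its variance is at most $t/N$. Since $\bar W\ge\bar W'$, the left inequality follows. By Markov's inequality, $\bar W\ne\bar W'$ with probability at most $N/t$, which gives the right inequality. ∎

Note that $E|\bar W-1|=2-2E\min(\bar W,1)$. If $\log W$ is concentrated near $I_n$ under $Q$, then $\bar W$ is near one when $\log N$ is well above $I_n$, and near zero when $\log N$ is well below it.

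By (3), the transitions do not affect the distribution of any one term $\log r_k$. They do control the dependence between the terms. To limit this dependence, I will use a symmetry that most transitions have.

For the rest of this section and the next, suppose that the cases $z_i$ are independent and identically distributed given $\theta$. Here $z_i=y_i$ for the parameter sampler, and $z_i=(s_i,y_i)$ for the latent variable sampler. Call $T_k$ *symmetric* if it commutes with relabelling the first $k$ cases. For the parameter sampler, this says that $T_k$ does not depend on the order of $y_1,\ldots,y_k$. Any Metropolis, Gibbs, or Hamiltonian update constructed from $p_k$ is symmetric. For the latent variable sampler, Gibbs updates of uniformly chosen cases are symmetric. Perfect transitions, and those that do nothing, are symmetric for both samplers.

Under $Q$, we can associate a parameter value $\theta_k$ with stage $k$. For the parameter sampler, $\theta_k=x_k$. For the latent variable sampler, draw $\theta_k$ from the posterior given the current values of $z_{1:k}$, and then draw $z_{k+1}$ given $\theta_k$. This is just a way of sampling from $L_k$ and then $K_{k+1}$.

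In both cases, $\xi_k=(\theta_k,z_{1:k})$ is a Markov chain, and each $\xi_k$ has its model distribution. One step of this chain appends a case drawn given $\theta_k$, and then applies a kernel $\widetilde T_{k+1}$ that preserves the model distribution. This kernel is $T_{k+1}$, followed, for the latent variable sampler, by the new draw of the parameter. If $T_{k+1}$ is symmetric, $\widetilde T_{k+1}$ maps functions that are symmetric in the cases to functions of the same kind.

Below, norms and unsubscripted expectations of functions of a single stage refer to the model.

**Lemma 2.** *Let the transitions be symmetric. Let each $\phi_k(\theta,z_{1:k})$ be square integrable and symmetric in the cases, with $E[\phi_k\mid\theta]=0$. Then*

$$
E_Q\Big[\Big(\sum_{k=1}^n\phi_k(\xi_k)\Big)^2\Big]\ \le\ \sum_{k=1}^n(4k+2)\,\|\phi_k\|^2. \tag{5}
$$

The proof follows the pattern of variance bounds for Markov chains in terms of a Dirichlet form (Kipnis and Varadhan 1986). Here, however, the contraction comes from the arrival of new data.

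*Proof.* Call the left side $S$. Define

$$
U_k(\xi_k)=E_Q\Big[\sum_{j>k}\phi_j(\xi_j)\,\Big|\,\xi_k\Big],\qquad V_k=\phi_k+U_k .
$$

Then $U_n=0$, and $U_k=E[G_k\mid\theta,z_{1:k}]$ for $k<n$, where $G_k=\widetilde T_{k+1}V_{k+1}$. By backward induction, all these functions are symmetric. Expanding the square gives

$$
S=\sum_{k=1}^n\big(\|\phi_k\|^2+2E[\phi_kU_k]\big)
=\|V_1\|^2+\sum_{k=1}^{n-1}\big(\|V_{k+1}\|^2-\|U_k\|^2\big). \tag{6}
$$

Given $\theta$, $G_k$ is a symmetric function of $k+1$ i.i.d. variables. In its orthogonal decomposition (Hoeffding 1948), the components involving exactly $j$ of the variables have equal variances. Averaging over $z_{k+1}$ keeps a fraction $1-j/(k+1)$ of these components and removes the rest. Hence

$$
\operatorname{Var}(U_k\mid\theta)\le\frac{k}{k+1}\operatorname{Var}(G_k\mid\theta).
$$

The functions $U_k$ and $G_k$ have the same mean given $\theta$. Also, $\|G_k\|\le\|V_{k+1}\|$, by invariance and Jensen's inequality. Writing $\sigma_k^2=E\operatorname{Var}(U_k\mid\theta)$, we get

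$$
\|V_{k+1}\|^2-\|U_k\|^2\ \ge\ \sigma_k^2/k .
$$

The second form in (6) therefore shows that $\sum_k\sigma_k^2/k\le S$.

Since $E[\phi_k\mid\theta]=0$, we also have

$$
2E[\phi_kU_k]\le2\|\phi_k\|\,\sigma_k\le 2k\|\phi_k\|^2+\sigma_k^2/(2k).
$$

The first form in (6) now gives $S\le\sum_k(2k+1)\|\phi_k\|^2+S/2$, which is (5). ∎

Let $D_k$ be the Kullback–Leibler divergence of $L_k(\cdot\mid x_k)$ from $m_k$. This is a symmetric function of $\xi_k$. Under $Q$, it is the conditional mean of $\log r_k$ given the run and the data up to stage $k$.

**Theorem 2.** *Suppose each $\log r_k$ has finite variance under the model. For all symmetric transitions, $\log W$ has mean $I_n$ under $Q$, and standard deviation at most*

$$
\Big[\sum_{k<n}E(\log r_k-D_k)^2\Big]^{1/2}
+\Big[\sum_{k<n}(4k+2)\,E\operatorname{Var}(D_k\mid\theta)\Big]^{1/2}
+\sum_{k<n}\operatorname{sd}\big(E[D_k\mid\theta]\big). \tag{7}
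$$

*This bound depends only on the model and on which of the two samplers is used.*

*Proof.* Put $\bar D_k(\theta)=E[D_k\mid\theta]$, and write

$$
\log W=\sum_k(\log r_k-D_k)+\sum_k\big(D_k-\bar D_k(\theta_k)\big)+\sum_k\bar D_k(\theta_k).
$$

The first sum is a martingale under $Q$. Lemma 2 applies to the second, whose term for $k=0$ vanishes. Minkowski's inequality bounds the third and combines the three. ∎

## 5 Efficiency for regular models

Write $f_\theta$ for the density of one observation. I will call the model *regular* if the following conditions hold.

**(R1)** The prior has a positive, continuous density on an open parameter set in $\mathbb R^d$. The family $f_\theta$ is differentiable in quadratic mean at every $\theta$, with nonsingular Fisher information $J(\theta)$. For the latent variable sampler, the same is true of the family for $(s,y)$, with information $J_c(\theta)$.

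**(R2)** For every $\theta$ and $\epsilon>0$, there are tests based on $y_{1:k}$ of $\theta$ against $\{t:|t-\theta|\ge\epsilon\}$ whose error probabilities tend to zero, uniformly over the alternative. Also, $E\big|\theta-E[\theta\mid y_{1:k}]\big|^2=O(1/k)$.

**(R3)** $I(\theta;y_{1:n})\le(d/2+o(1))\log n$.

Condition (R3) is the usual behaviour for smooth families (Clarke and Barron 1994). Define

$$
\lambda(\theta)=\tfrac12\Big(d-\operatorname{tr}\big(J_c(\theta)^{-1}J(\theta)\big)\Big), \tag{8}
$$

with $J_c^{-1}$ taken to be zero for the parameter sampler, for which $\lambda=d/2$. For the latent variable sampler, $2\lambda$ is the trace of the fraction of missing information, the matrix that governs the convergence of the EM algorithm (Dempster, Laird, and Rubin 1977). Since $J\le J_c$, we have $0\le\lambda\le d/2$.

I now include in $P$ the parameter $\theta$ that produced the data, and keep $dQ/dP=W$. Under both distributions, $(\theta,y_{1:n})$ follows the model, and $\theta$ is independent of the run given the data.

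**Theorem 3.** *Let the model be regular, fix $\gamma\ge0$, and let $n\to\infty$. The transitions may be chosen differently for each $n$.*

*(a) If the transitions are symmetric, then $E_Q\big|\log W/\log n-\lambda(\theta)\big|\to0$.*

*(b) Suppose the transitions are symmetric. If $N\ge n^\gamma$, then $\bar W\to1$ in probability on the event $\lambda(\theta)<\gamma$. If $N\le n^\gamma$, then $\bar W\to0$ in probability on the event $\lambda(\theta)>\gamma$.*

*(c) Suppose $N\le n^\gamma$, and that $\lambda(\theta)>\gamma$ has positive prior probability. Then for any transitions, symmetric or not, $\limsup E\min(\bar W,1)<1$. In particular, $\bar W$ does not converge to one in probability.*

The plan is to prove a lower bound on $\log W$, and then use the conservation law to show that it cannot be exceeded by much. To avoid moment conditions, I use the Rényi divergence of order $\alpha\in(0,1)$,

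$$
D^{(\alpha)}(a,b)=-\frac1{1-\alpha}\log\int a^\alpha b^{1-\alpha},
$$

which lies between zero and the Kullback–Leibler divergence of $a$ from $b$. The symbols $o_p$ and $O_p$ refer to the model, with $\theta$ random.

**Lemma 3.** *Assume (R1). Let $a_k$ and $b_k$ be random densities, each of the form $\int f_t\,\nu(dt)$ for a random probability measure $\nu$ with $k\int|t-\theta|^2\,\nu(dt)=O_p(1)$. Let $u_k$ and $v_k$ be the respective values of $\sqrt k\int(t-\theta)\,\nu(dt)$, and let $\delta_k=v_k-u_k$. Then*

$$
kD^{(\alpha)}(a_k,b_k)\ \ge\ \frac\alpha2\,\delta_k^{\top}J(\theta)\,\delta_k-o_p(1). \tag{9}
$$

*Proof.* Let $g$ be the score at $\theta$. Let $h$ be $g\,1\{|g|\le M\}$ minus its mean under $f_\theta$. The matrices $J_M=\int hg^\top f_\theta$ and $C_M=\int hh^\top f_\theta$ both tend to $J$ as $M\to\infty$.

The function $t\mapsto\int hf_t$ is bounded and vanishes at $\theta$. By (R1), it has derivative $J_M$ there. So for every $\eta>0$ there is a finite $C=C(\theta,\eta,M)$ such that, for all $t$,

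$$
\Big|\int hf_t-J_M(t-\theta)\Big|\le\eta|t-\theta|+C|t-\theta|^2 .
$$

Integrating over $\nu$ shows that $\sqrt k\int ha_k=J_Mu_k+o_p(1)$ and $\sqrt k\int hb_k=J_Mv_k+o_p(1)$. By boundedness and continuity at $\theta$, both $\int hh^\top a_k$ and $\int hh^\top b_k$ are $C_M+o_p(1)$.

Put $\psi=\delta_k^\top h/\sqrt k$, for which $\sup|\psi|=O_p(k^{-1/2})$. Hölder's inequality and a Taylor expansion give

$$
\begin{aligned}
\log\int a_k^\alpha b_k^{1-\alpha}
&\le\alpha\log\int a_ke^{(1-\alpha)\psi}+(1-\alpha)\log\int b_ke^{-\alpha\psi}\\
&=-\frac{\alpha(1-\alpha)}k\,\delta_k^\top\big(J_M-\tfrac12C_M\big)\delta_k+o_p(1/k).
\end{aligned}
$$

Since $\delta_k=O_p(1)$, letting $M\to\infty$ gives (9). ∎

*Proof of Theorem 3.* I proceed in five steps. None of the error bounds will depend on the transitions.

**Step 1: a single stage.** The densities $f_\theta$, $m_k$, and $L_k=L_k(\cdot\mid x_k)$ all have the form required in Lemma 3. The measure $\nu$ is, respectively, the point mass at $\theta$, the posterior given $y_{1:k}$, and the posterior given $(x_k,y_{1:k})$. For a posterior, the expectation of $\int|t-\theta|^2\,\nu(dt)$ is twice the mean squared error of the posterior mean. This is $O(1/k)$ by (R2), since conditioning on $x_k$ can only reduce it.

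Under (R1) and the testing condition in (R2), the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1) applies at every $\theta$. It says that the total variation distance between the posterior of $\sqrt k(t-\theta)$ and the Gaussian with mean $J^{-1}k^{-1/2}\sum_i g(y_i)$ and covariance $J^{-1}$ tends to zero in probability. Both distributions have second moments that are $O_p(1)$. By the Cauchy–Schwarz inequality, their means therefore differ by $o_p(1)$. The same applies to the complete cases, with score $g_c$, using the same tests. For $a_k=L_k$ and $b_k=m_k$, we obtain

$$
u_k=J_c^{-1}k^{-1/2}\sum_{i\le k}g_c(z_i)+o_p(1),\qquad
v_k=J^{-1}k^{-1/2}\sum_{i\le k}g(y_i)+o_p(1), \tag{10}
$$

with $u_k=0$ for the parameter sampler.

Differentiating the mean of a bounded function of $y$ in both families shows that $g=E[g_c\mid y,\theta]$. The covariance of $g_c$ with $g$ is thus $J$. Given $\theta$, the difference of the leading terms in (10) therefore converges in distribution to a centred Gaussian vector $\delta$ with covariance $J^{-1}-J_c^{-1}$. Note that $E[\delta^\top J\delta/2\mid\theta]=\lambda(\theta)$.

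Fix $\alpha\in(0,1)$ and $c>0$. For $k\ge1$, define

$$
\varphi_k=\min\{D^{(\alpha)}(L_k,m_k),\,c/k\},\qquad
\bar\varphi_k(\theta)=E[\varphi_k\mid\theta],
$$

and let $\lambda_{\alpha,c}(\theta)=E[\min\{\alpha\,\delta^\top J\delta/2,\,c\}\mid\theta]$. This increases to $\lambda(\theta)$ as $\alpha\uparrow1$ and $c\uparrow\infty$. Lemma 3 and bounded convergence give

$$
E\big(\lambda_{\alpha,c}(\theta)-k\bar\varphi_k(\theta)\big)_+\to0. \tag{11}
$$

**Step 2: two facts that hold for all transitions.** Let $A=\sum_{k=1}^{n-1}\varphi_k(\xi_k)$, and put $\varphi_0=0$. Under $Q$, the conditional mean of $r_k^{\alpha-1}$ given the run and data up to stage $k$ is $\int L_k^\alpha m_k^{1-\alpha}$, which is at most $e^{-(1-\alpha)\varphi_k}$. Conditioning successively gives $E_Q\exp\{(1-\alpha)(A-\log W)\}\le1$. Hence

$$
E_Q(A-\log W)_+\le1/(1-\alpha). \tag{12}
$$

Next, both $(\theta_k,y_{1:k})$ and $(\theta,y_{1:k})$ follow the model under $Q$. For any bounded measurable $F$, therefore,

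$$
E_Q|F(\theta_k)-F(\theta)|\ \le\ 2E\big|F(\theta)-E[F(\theta)\mid y_{1:k}]\big|\ \to\ 0. \tag{13}
$$

The limit holds by martingale convergence, since (R2) implies that $\theta$ is almost surely a function of the infinite data sequence.

**Step 3: the lower bound for symmetric transitions.** Lemma 2, applied to $\varphi_k-\bar\varphi_k$, gives

$$
E_Q\Big(A-\sum_{k=1}^{n-1}\bar\varphi_k(\theta_k)\Big)^2\le\sum_{k=1}^{n-1}(4k+2)\frac{c^2}{k^2}=O(\log n).
$$

By (11), and (13) with $F=\lambda_{\alpha,c}$,

$$
E_Q\Big(\lambda_{\alpha,c}(\theta)\log n-\sum_{k=1}^{n-1}\bar\varphi_k(\theta_k)\Big)_+=o(\log n).
$$

Combine these with (12), and then let $\alpha\uparrow1$ and $c\uparrow\infty$. The result is

$$
E_Q\big(\lambda(\theta)-\log W/\log n\big)_+\to0. \tag{14}
$$

**Step 4: the matching upper bound.** Under the model, $y_{k+1}$ is independent of $(x_k,y_{1:k})$ given $\theta$. The chain rule, whose terms are finite by (R3), therefore gives

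$$
I_n=I(\theta;y_{1:n})-\sum_{k<n}I(\theta;y_{k+1}\mid x_k,y_{1:k}).
$$

The $k$th term of the sum is the expected Kullback–Leibler divergence of $f_\theta$ from $L_k$. Apply Lemma 3 to this pair, use (10) and Fatou's lemma, and let $\alpha\uparrow1$. This shows that the term is at least $\big(\tfrac12E\operatorname{tr}(J_c^{-1}J)-o(1)\big)/k$. By (R3) and Theorem 1,

$$
E_Q\log W=I_n\le\big(E\lambda(\theta)+o(1)\big)\log n.
$$

So $X=\log W/\log n-\lambda(\theta)$ satisfies $\limsup E_QX\le0$, while $E_Q(-X)_+\to0$ by (14). Since $|X|=X+2(-X)_+$, part (a) follows.

For (b), apply Lemma 1 conditionally on $\theta$ and the data. Use $t=n^{\gamma-\eta}$ on the event $\lambda(\theta)<\gamma-2\eta$, and $t=n^{\gamma+\eta}$ on the event $\lambda(\theta)>\gamma+2\eta$. Then let $\eta\downarrow0$.

**Step 5: arbitrary transitions.** Choose $\alpha$, $c$, and $\eta>0$ so that $B=\{\theta:\lambda_{\alpha,c}(\theta)>\gamma+3\eta\}$ has prior probability $\pi_B>0$. By (13) with $F=1_B$, and then (11),

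$$
E_Q[\varphi_k(\xi_k)1_B(\theta)]=E[\bar\varphi_k(\theta)1_B(\theta)]+o(1/k)\ \ge\ \big((\gamma+3\eta)\pi_B-o(1)\big)/k.
$$

Thus $E_Q[A\,1_B(\theta)]\ge((\gamma+3\eta)\pi_B-o(1))\log n$. Since $A\le c(1+\log n)$, it follows that

$$
\liminf Q\big(A>(\gamma+2\eta)\log n\big)\ \ge\ \eta\pi_B/c .
$$

By (12), the same bound holds for $Q(W>n^{\gamma+\eta})$. Lemma 1 with $t=n^{\gamma+\eta}$ gives (c). ∎

As an example, take $f_\theta=\theta f_1+(1-\theta)f_0$, with $f_0$ and $f_1$ known and distinct, a beta prior for $\theta$, and the component labels as latent variables. Condition (R1) is immediate. The sample frequency of a set whose probability differs under $f_0$ and $f_1$ gives the tests and the error bound in (R2). Condition (R3) holds because $I(\theta;y_{1:n})\le I(\theta;s_{1:n})\le\frac12\log n+O(1)$ (Krichevsky and Trofimov 1981). Equation (8) becomes

$$
\lambda(\theta)=\frac{E[\operatorname{Var}(s\mid y,\theta)\mid\theta]}{2\theta(1-\theta)}
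=\frac12\int\frac{f_0f_1}{\theta f_1+(1-\theta)f_0}.
$$

Sequential imputation needs $n^{\lambda(\theta)+o(1)}$ runs for this model. So does S4, however many random-scan Gibbs updates it performs.

## 6 Demonstrations with a Gaussian mean

Let $\theta$ be standard Gaussian in $\mathbb R^d$, and let each $y_i$ be $\theta$ plus independent standard Gaussian noise. I consider the parameter sampler, for which everything can be calculated. The posterior $p_k$ has precision $k+1$ and mean $\mu_k=\sum_{i\le k}y_i/(k+1)$, and $I_n=(d/2)\log(n+1)$. The vectors

$$
\zeta_k=\sqrt{(k+1)(k+2)}\;(\mu_{k+1}-\mu_k)
$$

are independent standard Gaussians.

**A bound for all $n$ and $d$.** Let $\rho_k=(k+1)|x_k-\mu_k|^2$, which has the $\chi^2_d$ distribution under the model. Direct calculation under the model gives

$$
D_k=\frac d2\log\frac{k+2}{k+1}+\frac{\rho_k-d}{2(k+2)},\qquad
\operatorname{Var}(\log r_k)=\frac d{k+2},\qquad
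E[\rho_k\mid\theta]=\frac{|\theta|^2+dk}{k+1}. \tag{15}
$$

The three terms in (7) are then at most $\sqrt{2I_n}$, $2\sqrt{I_n}$, and $\sqrt{d/2}$. Their sum is less than $5\sqrt{I_n}$. By Lemma 1 and Chebyshev's inequality, the number of runs needed for a fixed accuracy is $\exp\{I_n+O(1+\sqrt{I_n})\}$, uniformly over $n$, $d$, and all symmetric transitions.

**The variance of the weights.** Now fix $d$. If $p$ and $p'$ are spherical Gaussians with means $\mu,\mu'$ and precisions $\tau\le\tau'$, then

$$
\int\frac{p'^2}{p}=\Big(\frac{\tau'^2}{\tau(2\tau'-\tau)}\Big)^{d/2}
\exp\Big(\frac{\tau\tau'|\mu'-\mu|^2}{2\tau'-\tau}\Big). \tag{16}
$$

With transitions that do nothing, $E_P[W^2\mid y_{1:n}]=\int p_n^2/p_0$. Its logarithm is almost surely $(d/2)\log n+O(1)$. With perfect transitions, $E_P[W^2\mid y_{1:n}]=\prod_k\int p_{k+1}^2/p_k$, whose logarithm is

$$
\sum_{k<n}\frac{|\zeta_k|^2}{k+3}+O(1)=d\log n+O(1)\quad\text{almost surely.}
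$$

Judged by the variance of the weights, perfect transitions square the cost.

The same number of perfect transitions works very well with powers of the likelihood. Choose the powers to give precisions $\tau_j=(n+1)^{j/n}$, for $j=0,\ldots,n$. The means are then $(1-1/\tau_j)\bar y$. By (16), the logarithm of the second moment is at most $n\big((n+1)^{1/n}-1\big)^2(d/2+|\bar y|^2)$, which tends to zero. A single run is enough.

It is also easy to see why the transitions may appear to help when data are added. Under $P$, the mean of $\log W$ is $I_n-\frac12\sum_kE_P|x_k-\theta|^2$. This equals $I_n-dn$ without transitions, and $I_n-d\sum_{k=1}^n1/k$ with perfect ones. The log weight of a typical run is therefore greatly improved. The average weight, however, is determined by rare runs, and to first order in the exponent these are as rare as before.

**Transitions that are not symmetric.** Parts (a) and (b) of Theorem 3 can fail if a transition knows which observation came last. Define $T_{k+1}$ as follows. Given the state $x$, let $B$ be the ball centred at $\mu_k$ with $x$ on its boundary. Move to a uniform point on the sphere centred at $\mu_{k+1}$ that encloses probability $p_{k+1}(B)$ under $p_{k+1}$. If $x$ has distribution $p_{k+1}$, then $p_{k+1}(B)$ is uniform on $(0,1)$, so this transition leaves $p_{k+1}$ invariant.

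Let $q_k$ be the $\chi^2_d$ distribution function evaluated at $\rho_k$. Its increment is $\Delta_k=q_{k+1}-q_k=p_{k+1}(B)-p_k(B)$. In coordinates that make $p_k$ standard, $p_{k+1}$ has mean $\zeta_k/\sqrt{k+2}$ and variance $(k+1)/(k+2)$. The probability of a centred ball is an even function of the mean, with second derivatives bounded uniformly in the radius. The change of variance alters any probability by $O(1/k)$. Hence

$$
|\Delta_k|\le C(1+|\zeta_k|^2)/(k+1),
$$

with $C$ depending only on $d$, and $E_Q\Delta_k^2=O(k^{-2})$.

Averaging $p_{k+1}$ over $y_{k+1}$ with density $m_k$ gives $p_k$. The conditional mean of $\Delta_k$ under $Q$, given the past, can therefore be written as $\int\Delta_k(r_k-1)\,m_k$. By (3) and (16),

$$
E_Q\int(r_k-1)^2m_k=\Big(\frac{k+2}{k+1}\Big)^d-1=O(1/k).
$$

By the Cauchy–Schwarz inequality, the conditional mean has expected absolute value $O(k^{-3/2})$. So $q_k$ is the sum of an $L^2$-bounded martingale and an absolutely convergent series, and converges almost surely under $Q$. Its limit is uniform, since each $q_k$ is.

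Consequently $\rho_k$ converges to a $\chi_d^2$ variable. By (15), $\sum_{k<n} D_k/\log n$ converges to half this variable, while the martingale $\sum_{k<n}(\log r_k-D_k)$ has variance $O(\log n)$. Thus $\log W/\log n$ converges in distribution under $Q$ to $\chi^2_d/2$. For $N=\lceil n^\gamma\rceil$ with $\gamma>0$, Lemma 1 gives

$$
E\min(\bar W,1)\ \to\ \Pr(\chi^2_d\le2\gamma).
$$

There is no sharp threshold, and no power of $n$ gives a consistent estimate.

## 7 Relationship to methods that resample

The methods of Gilks and Berzuini (2001) and Chopin (2002) also add data and apply transitions, but they advance the $N$ runs together and resample them. The conservation law shows what the resampling must accomplish.

Suppose that between steps 2 and 3 of any stage we may replace the runs by $N$ copies drawn from among them. If run $i$ has a share $\omega_i$ of the total weight, its expected number of copies must be $N\omega_i$. Every copy is given the current average weight. The decision to resample may depend on everything seen so far, but not on future data. The $T_k$ are as before, and so are not tuned using the population. The final average normalized weight is again written $\bar W$.

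Measure the unevenness of the weights by $H=\sum_i\omega_i\log(N\omega_i)$, which lies between $0$ and $\log N$. (If all weights are zero, set $H=0$ and do not resample.) Let $H_{\rm tot}$ be the sum of the values of $H$ just before each resampling and at the end. Below, $W$ and $Q$ still refer to a single run without resampling.

**Theorem 4.**

*(a) For any model with $I_n<\infty$, and any transitions,*

$$
E\big[\bar W(\log\bar W+H_{\rm tot})\big]=I_n. \tag{17}
$$

*(b) For any model and transitions, if at most $R$ resampling steps are used, then for all $t>0$, conditionally on the data and unconditionally,*

$$
E\min(\bar W,1)\le Q(W\le t)+N^{R+1}/t. \tag{18}
$$

*Hence Theorem 3(c), and the second assertion of Theorem 3(b), remain true with $N^{R+1}\le n^\gamma$ in place of $N\le n^\gamma$. Here $R$ may depend on $n$.*

*(c) Let the model be regular and $R$ be fixed. Use perfect transitions, independently for each run, and resample at stages $n_j=\lfloor n^{j/(R+1)}\rfloor$, for $j=1,\ldots,R$. If $N^{R+1}\ge n^\gamma$, then $\bar W\to1$ in probability on the event $\lambda(\theta)<\gamma$.*

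*Proof.* I use the standard unbiasedness property of such populations (Del Moral 2004). Let $W_k^{(i)}$ be the normalized weights at stage $k$, and let $W_k=r_0\cdots r_{k-1}$ for a single run. For fixed data, and any nonnegative function $F$ of a run's ancestral path,

$$
E\Big[\frac1N\sum_iW_k^{(i)}F(\text{path}_i)\Big]=E\big[W_kF(\text{path})\big]. \tag{19}
$$

This follows by induction. Steps 1 to 3 act on both sides in the same way, and resampling preserves the conditional mean of the sum on the left.

For (a), follow the quantity

$$
\Phi=\frac1N\sum_iW^{(i)}_k\log W^{(i)}_k=\bar W_k(\log\bar W_k+H),
$$

where $\bar W_k$ is the current average. Given the past, $y_{k+1}$ has density $m_k$. For a run with positive weight, $r_k$ then has conditional mean one, and $r_k\log r_k$ has conditional mean $D_k$. So $\bar W_k$ is a martingale, and by (19) and (3), step 1 increases $E\Phi$ by $I(x_k;y_{k+1}\mid y_{1:k})$. Steps 2 and 3 leave $\Phi$ unchanged. Resampling decreases it by $\bar W_kH$. Since $H$ is bounded, and both it and the decision to resample are determined by the past, we may replace $\bar W_k$ by $\bar W$ in the expectation of this decrease. Summing over the stages gives (17).

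For (b), let $\widehat W^{(i)}$ be the product of the $r_k$ along the ancestral path of final run $i$. At each resampling, a copy receives at least $1/N$ of its parent's weight. Hence $\bar W\ge\widehat W^{(i)}/N^{R+1}$ for every $i$. Since $\bar W$ has mean one given the data, the probability that some $\widehat W^{(i)}$ exceeds $t$ is at most $N^{R+1}/t$. If none does, $\bar W$ equals $N^{-1}\sum_iW_n^{(i)}1\{\widehat W^{(i)}\le t\}$, whose mean is $Q(W\le t)$ by (19). This proves (18), which can replace (4) in Steps 4 and 5 above.

For (c), put $n_0=0$ and $n_{R+1}=n$. Then $\bar W$ is a product of $R+1$ averages. Given the data, the $j$th is an average of $N$ independent copies of the block weight $\prod_{n_{j-1}\le k<n_j}r_k$. The block weights of a single run are independent with mean one, given the data, so Lemma 1 applies to each with the same $Q$. The proof of Theorem 3(a) applies unchanged to each partial product $W_{n_j}$. Taking differences, the logarithm of each block weight, divided by $\log n$, differs from $\lambda(\theta)/(R+1)$ by an amount that tends to zero in probability under $Q$. By Lemma 1, each average tends to one on the event $\lambda(\theta)<\gamma$. ∎

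Equation (17) divides the information in the data between the error of the estimate and the unevenness of the weights. The transitions can affect how it is divided, but not the total, and one resampling step removes at most $\log N$ of it.

## 8 Discussion

Annealing by adding data and annealing by powers of the likelihood are instances of one procedure, but the transitions play different roles in them. With powers, good transitions can make independent runs accurate, as in Section 6. With data, under the assumptions made here, independent runs have a divergence that is fixed by the model. Resampling lowers the number of runs needed, though Chopin (2004) showed for the parameter sampler that it does not help without transitions. The success of the combined methods is thus due to neither ingredient alone.

Theorem 1 also bears on Neal's suggestion of refining the sequence by conditioning on observations partially. Suppose that the parameter sampler is shown successively less noisy copies of each observation, and that its transitions use only what has been shown. The copies are then further observations, with the same total information about $\theta$, and the divergence is unchanged however fine the steps are. His specific proposal, which alters the variance in the likelihood of the actual observation, is a form of tempering, and is not subject to the theorem.

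The results have several limits. They concern the weights and their average, not the quality of the unweighted states, which transitions can certainly improve. They do not cover misspecified models, data deliberately put in a favourable order, or transitions tuned on the whole data set. Finally, although Theorem 1 applies to the nonparametric models for which S4 was designed, the exponent in Theorem 3 has been established only for regular parametric ones.
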